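# Toll Sets of Traffic Networks Without Strict Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative toll vector is *valid* if it admits a user equilibrium and all of its equilibria are system optimal. Bergendorff, Hearn and Ramana described the set $\mathcal T$ of valid tolls for strictly monotonic cost maps and, by a multiquadratic system, for affine monotonic maps. They asked whether the latter description permits polynomial time optimization or a semidefinite reformulation. This paper characterizes $\mathcal T$ for a class of maps that contains both cases, all separable nondecreasing maps, and sums of these. In the affine case the characterization is a linear complementarity system.

For affine monotonic maps, when the network is acyclic or the marginal cost tolls are nonnegative, the least revenue of valid tolls is computable in polynomial time in two situations: the set of system optima has dimension at most one, or there are at most two commodities and the optimal flow varies on boundedly many arcs. Both results are sharp. With three origin-destination pairs and separable affine costs that increase strictly on all but five arcs, the least revenue is NP-hard to approximate within exponential factors, and the convex hull of $\mathcal T$ can require semidefinite programs of superpolynomial size.

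## 1 Introduction

### 1.1 Motivation

Many different toll vectors can lead drivers to use a network optimally. A planner who knows all of them can pursue a second goal, such as collecting little money or leaving certain roads free. Bergendorff, Hearn and Ramana [4] introduced the *toll set* $\mathcal T$ for this purpose. They showed that it is a polyhedron when the cost map is strictly monotonic and the total cost is strictly convex.

Links with fixed travel times already violate these assumptions. For affine monotonic maps, Theorem 3 of [4] describes $\mathcal T$ by quadratic equations and inequalities. Section 3.3 of that paper leaves open whether this description can be optimized over in polynomial time, and whether it reduces to a semidefinite program.

Our purpose is to strengthen that theorem and to answer both questions. Theorem 1 characterizes $\mathcal T$ for the class of *tame* monotonic maps defined below. For affine monotonic maps, Theorem 2 removes every nonlinearity other than complementary slackness. Theorem 3 gives polynomial algorithms for these maps when the set of system optima is small in one of three senses, provided the network is acyclic or the marginal cost tolls are nonnegative. Theorem 4 shows that three commodities and five arcs of constant cost suffice to embed any exact cover problem in a toll set.

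Notation and earlier work come first. The results are in §3, followed by two examples. The construction behind Theorem 4 is in the appendix.

### 1.2 Notation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a network with incidence matrix $\hat A$, so that $\hat Av$ is the vector of net inflows. The network is *simple* if it has no loops and no two arcs join the same pair of nodes, in either direction. As in [4], the set of feasible aggregate flows is
$$V=\{Zx \mid Ax=b,\ x\ge0\}.$$
This format covers both the arc-route formulation and the arc-node formulation. In the latter, $v=\sum_i x(i)$, with $\hat Ax(i)=b(i)$ and $x(i)\ge0$ for each commodity $i$. Running times refer to the arc-node formulation with rational data.

The cone of feasible directions at $v\in V$ is $K(v)=\{t(u-v)\mid t\ge0,\ u\in V\}$. The dual of a cone $C$ is $C^+=\{\ell\mid \ell^Td\ge0\ \forall d\in C\}$. For polyhedral cones, $(C_1\cap C_2)^+=C_1^++C_2^+$.

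The cost map $s$ is always continuously differentiable, with Jacobian $J(v)=(\partial s_a/\partial v_{a'})$. The following classes are used.

**Monotonic Maps:** $(s(u)-s(v))^T(u-v)\ge0$ for all $u,v\in V$. When equality holds, the segment $[v,u]$ is called *flat*. Subsegments of a flat segment are flat. The map is *strictly monotonic* if all flat segments are points.

**Affine Monotonic Maps:** $s(v)=Qv+c$, where $M:=Q+Q^T$ is positive semidefinite.

**Tame Maps:** $s$ is monotonic, $s$ is affine on every flat segment, and for each $v\in V$ the set
$$L(v)=\{d\mid [v,v+td]\text{ is a flat segment in }V\text{ for some }t>0\}$$
is a polyhedral cone.

### 1.3 User and System Optima

Given tolls $\beta$, the set of user equilibria is
$$U^*_\beta=\{v\in V\mid s(v)+\beta\in K(v)^+\}.$$
LP duality gives the following form of [4, Lemma 1].

**Lemma 1.** *Let $v=Zx$, $Ax=b$, $x\ge0$. Then $\ell\in K(v)^+$ if and only if some $\rho$ satisfies $Z^T\ell\ge A^T\rho$ and $\ell^Tv=b^T\rho$. The equation is equivalent to $x^T(Z^T\ell-A^T\rho)=0$.*

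The system objective is $f(v)=s(v)^Tv$, with gradient $g(v)=s(v)+J(v)^Tv$. Its set $S^*$ of minimizers over $V$ is assumed nonempty, and $f^*$ is the minimum. Every $v\in S^*$ satisfies $g(v)\in K(v)^+$.

## 2 Congestion Toll Pricing

### 2.1 Valid Tolls

Following [4], put
$$\mathcal T=\{\beta\ge0\mid \emptyset\ne U^*_\beta\subseteq S^*\},\qquad W(v)=\{\beta\ge0\mid v\in U^*_\beta\}.$$
Each $W(v)$ is a polyhedron, and $\mathcal T\subseteq\bigcup_{v\in S^*}W(v)$. Two difficulties arise without strict monotonicity. A toll in $W(v)$ may admit further equilibria that are not optimal, and different optima $v$ give different polyhedra.

The marginal social cost toll at $v$ is $J(v)^Tv$. Some results use the following sign condition:

**(N)** Either $\mathcal G$ is acyclic, or $J(v)^Tv\ge0$ for all $v\in S^*$.

It holds, for example, for separable nondecreasing costs.

### 2.2 Earlier Work

Secondary objectives over $W(v)$, for a given optimum $v$, were studied by Hearn and Ramana [12], Dial [7], and Bai, Hearn and Lawphongpanich [2]. Minimizing revenue is then a linear program, while minimizing the number of toll booths is NP-hard [3]. Harks [11] treats the enforcement of a given load vector for very general costs. Buchheim and Duer [5] ask when all optimal solutions of a parametric linear program can be forced into a target polyhedron. They prove NP-completeness and identify tractable cases.

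The closest results for networks concern arc deletion. Fotakis, Kaporis and Spirakis [8] decide in polynomial time whether deletions can make the equilibrium optimal, for strictly increasing affine costs. With constant costs allowed, the question is NP-hard by a reduction of Roughgarden [17]. A deletion acts like a toll that nobody pays, so NP-hardness of revenue minimization as such is implicit in that work. That reduction uses an unbounded number of constant-cost arcs. The present paper uses five, gives matching algorithms, and proves unconditional bounds on the size of descriptions.

Three ideas are borrowed. Lemma 2 is a local, nonlinear version of the classical description of the solutions of a monotone linear complementarity problem [1]. The encoding of linear equations by three commodities with prescribed arc totals is due to De Loera and Onn [6]; we give our own version because the dual variables must also be controlled. Making one parameter run through all binary vectors is the idea behind Goldfarb's cubes [10] and the ternary construction of Sugishita and Carvalho [18].

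## 3 Main Results

We first show that the tame maps include the usual models.

**Proposition 1.** *The following maps, and all finite sums of them, are tame:*

1. *strictly monotonic maps;*
2. *affine monotonic maps;*
3. *maps $\varphi(a^Tv)\,a$, with $a$ a vector and $\varphi$ nondecreasing, and hence all separable maps with nondecreasing components;*
4. *maps that are real analytic and monotonic on all of $\mathbb R^{\mathcal A}$.*

**Proof:** In case 1, $L(v)=\{0\}$. In case 2, $L(v)=K(v)\cap\ker M$.

In case 3, a segment is flat exactly when $\varphi(a^T\cdot)$ is constant on it. Thus $L(v)=\{d\in K(v)\mid a^Td\in I\}$. Here $I$ is $\{0\}$, $\mathbb R_+$, $\mathbb R_-$ or $\mathbb R$, according to the sides of $a^Tv$ on which $\varphi$ is locally constant.

In case 4, let $[v,v+d]$ be flat and put $J=J(v)$. The function $d^Ts(v+td)$ is constant for $t\in[0,1]$, and hence for all real $t$. Let $\psi(u)=d^T(s(v+u)-s(v))$. Monotonicity between $v+td$ and $v+u$ gives
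$$u^T\big(s(v+td)-s(v+u)\big)+t\psi(u)\le0\qquad\forall t,u.$$
Replace $u$ by $\varepsilon u$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Then $u^T(s(v+td)-s(v)+tJ^Td)\le0$ for every $u$, so
$$s(v+td)=s(v)-tJ^Td.$$
In particular, $s$ is affine on the segment and $(J+J^T)d=0$. Substituting into the first inequality and letting $t\to\pm\infty$ gives $\psi(u)=d^TJu$. Hence $d$ lies in the subspace
$$\{d\mid d^Ts(\cdot)\text{ is affine},\ (J+J^T)d=0\}.$$
Conversely, $d^Ts(v+td)$ is constant for every $d$ in this subspace. So $L(v)$ is the intersection of this subspace with $K(v)$.

Finally, a segment is flat for a sum of monotonic maps exactly when it is flat for each summand. The cone $L(v)$ of the sum is therefore the intersection of the cones of the summands. □

### 3.1 The Toll Set of a Tame Map

Fix $v\in S^*$ and $\beta\in W(v)$. Write $K,L,J,g$ for the corresponding objects at $v$, and put
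$$\ell=s(v)+\beta,\qquad C=\{e\in K\mid \ell^Te=0\},\qquad D=\{d\in L\mid \ell^Td=0,\ Jd\in C^+\}.$$
Note that $\ell\in K^+\subseteq L^+$, and that $d^TJd=0$ for $d\in L$.

**Lemma 2.** *If $s$ is tame, then $U^*_\beta-v$ generates the cone $D$. For every $u\in U^*_\beta$, the segment $[v,u]$ is flat and $f(u)=f^*+g^T(u-v)$.*

**Proof:** Let $u\in U^*_\beta$ and $d=u-v$. The two equilibrium conditions and monotonicity give
$$0\le\ell^Td\le(s(u)+\beta)^Td\le0.$$
So $[v,u]$ is flat, $\ell^Td=0$, and $s(u)=s(v)+Jd$. It follows that
$$f(u)=(s(v)+Jd)^T(v+d)=f^*+g^Td.$$
For $y\in V$ we have $(\ell+Jd)^T(y-v)=(s(u)+\beta)^T(y-u)\ge0$. Hence $Jd\in C^+$, and $d\in D$.

Conversely, let $d\in D$. Since $C^+=K^++\mathbb R\ell$, we may write $Jd=\nu+\alpha\ell$ with $\nu\in K^+$. For small $t>0$, the point $u=v+td$ lies in $V$ and
$$s(u)+\beta=\ell+tJd=(1+t\alpha)\ell+t\nu\in K^+.$$
This vector is orthogonal to $d$. Thus $(s(u)+\beta)^T(y-u)=(s(u)+\beta)^T(y-v)\ge0$ for all $y\in V$, and $u\in U^*_\beta$. □

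**Theorem 1.** *Let $s$ be tame, $v\in S^*$ and $\beta\in W(v)$. Then $\beta$ is valid if and only if there exist $\varepsilon>0$ and $e\in K(v)$ such that*
$$(s(v)+\beta)^Te=0,\qquad s(v)+\beta+J(v)e-\varepsilon g(v)\in L(v)^+. \tag{1}$$
*If $J(v)$ is symmetric, one may take $e=0$. Consequently,*
$$\mathcal T=\bigcup_{v\in S^*}\{\beta\in W(v)\mid (1)\text{ holds for some }\varepsilon>0,\ e\in K(v)\}.$$

**Proof:** By Lemma 2, $\beta$ is valid exactly when $-g\in D^+$. Since $D=L\cap\ell^\perp\cap(J^TC)^+$, we have
$$D^+=L^++\mathbb R\ell+J^TC.$$
Validity therefore means that $\mu\ell-J^Te_0-g\in L^+$ for some $\mu\in\mathbb R$ and $e_0\in C$. As $\ell\in L^+$, we may increase $\mu$ until it is positive. After division by $\mu$, the condition reads
$$\ell-J^Te-\varepsilon g\in L^+\quad\text{for some }\varepsilon>0,\ e\in C.$$

It remains to replace $-J^Te$ by $Je$. Let $E$ be the subspace parallel to the affine hull of $V$. By monotonicity, the form $h^TJ(u)h$ is nonnegative on $E$ when $u$ is in the relative interior of $V$. By continuity this also holds at $u=v$. Every $d\in L$ is a zero of this form, so $e^T(J+J^T)d=0$ for all $e\in E$. Thus $Je$ and $-J^Te$ agree as functionals on $L$. If $J$ is symmetric, both vanish on $L$. □

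For a strictly monotonic map, $L(v)^+$ is the whole space, and we recover the formula $\mathcal T=\bigcup_{v\in S^*}W(v)$ of [4, Theorem 2]. Under (N), this formula holds up to closure for every tame map.

**Corollary 1.** *If $s$ is tame and (N) holds, then $\mathcal T\cap W(v)$ is nonempty and dense in $W(v)$ for every $v\in S^*$.*

**Proof:** Choose node potentials $\pi$ with $\beta^0:=J^Tv+\hat A^T\pi\ge0$. In an acyclic network, let $\pi$ increase fast enough along a topological order. Otherwise take $\pi=0$. Since $\hat A^T\pi$ is orthogonal to $K$ and $g\in K^+$, we have $\beta^0\in W(v)$.

For $\beta\in W(v)$ and $0<\varepsilon\le1$, the toll $\beta_\varepsilon=(1-\varepsilon)\beta+\varepsilon\beta^0$ belongs to $W(v)$, and
$$s(v)+\beta_\varepsilon-\varepsilon g=(1-\varepsilon)(s(v)+\beta)+\varepsilon\hat A^T\pi\in K^+\subseteq L^+.$$
So (1) holds with $e=0$. □

### 3.2 Special Case: Affine Monotonic Maps

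Let $s(v)=Qv+c$ be affine monotonic, and fix any $\bar v\in S^*$. By the characterization of the solution set of a convex quadratic program [16], the gradient of $f$ equals $g=M\bar v+c$ throughout $S^*$, and
$$S^*=\{v\in V\mid Mv=M\bar v,\ g^Tv=g^T\bar v\}. \tag{2}$$

**Theorem 2.** *For an affine monotonic map, $\beta\ge0$ is valid if and only if there exist vectors $x,x',r,r'\ge0$, vectors $\rho,\rho',h$, and a scalar $\varepsilon>0$ such that*
$$\begin{aligned}
&Ax=Ax'=b,\qquad MZx=M\bar v,\qquad g^TZx=g^T\bar v,\\
&r=Z^T(QZx+c+\beta)-A^T\rho,\\
&r'=Z^T(QZx'+c+\beta-\varepsilon g+Mh)-A^T\rho',\\
&r^Tx=r^Tx'=(r')^Tx=0.
\end{aligned}$$

**Proof:** Put $v=Zx$ and $e=Zx'-v$. The first line says that $v\in S^*$ and $v+e\in V$. By Lemma 1, the conditions on $r$ say that $\beta\in W(v)$ and $(s(v)+\beta)^Te=0$. Since $L(v)^+=K(v)^++\operatorname{range}M$, the conditions on $r'$ express the inclusion in (1).

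The requirement $v+e\in V$ loses nothing. Indeed, $s(v)+\beta\in L(v)^+$, so (1) remains true when $(e,\varepsilon)$ is multiplied by any $t\in(0,1]$. Now apply Theorem 1. □

Once the zero entries of $x,x',r,r'$ are chosen, this system is linear, with one strict inequality. Hence deciding whether $\mathcal T$ meets a given rational polyhedron is in NP.

For optimization, a coarser decomposition is useful. For each nonempty face $\Phi$ of $S^*$, choose a point $\hat v$ in its relative interior and define the polyhedron
$$P_\Phi=\{(v,\beta,\rho)\mid v\in\Phi,\ \beta\ge0,\ Z^T(Qv+c+\beta)\ge A^T\rho,\ (Qv+c+\beta)^T\hat v=b^T\rho\}.$$

**Lemma 3.** *The pairs $(v,\beta)$ with $v\in S^*$ and $\beta\in W(v)$ are exactly the $(v,\beta)$ parts of the points of the polyhedra $P_\Phi$. On $P_\Phi$, the revenue $\beta^Tv$ equals $b^T\rho-f^*$.*

**Proof:** If a linear function attains its minimum over $V$ at a relative interior point of $\Phi$, then it does so on all of $\Phi$. At a point of $P_\Phi$, Lemma 1 shows that $\hat v$ minimizes the functional $s(v)+\beta$, with value $b^T\rho$. Hence so does $v$, which gives $\beta\in W(v)$ and the revenue formula. For the converse, take the face that has $v$ in its relative interior, and exchange the roles of $v$ and $\hat v$. □

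### 3.3 Computational Implications

Given a rational vector $\omega$ and a rational number $\omega_0$, consider the problem
$$\inf\{\omega^T\beta+\omega_0\,\beta^Tv\mid \beta\in\mathcal T,\ v\in U^*_\beta\}. \tag{MINTOLL}$$
For $\omega=0$ and $\omega_0=1$, its value is called the *least revenue*. This is the MINSYS objective of [4], taken over the entire toll set.

Call an arc *variable* if its flow is not constant on $S^*$. Let $k$ be the number of variable arcs and $\Delta=\dim S^*$, so that $\Delta\le k$. For separable affine costs, (2) shows that only constant-cost arcs can be variable.

**Theorem 3.** *Let $s$ be affine monotonic and let (N) hold. The value of MINTOLL can be computed in time polynomial in the input length, multiplied by*

1. *a constant, if $\Delta\le1$;*
2. *$(k+1)^\Delta$, if there is one commodity;*
3. *$2^{O(k^2)}$, if there are two commodities.*

*When the value is finite, a valid toll and an equilibrium within any given rational tolerance of it can be found within the same bounds.*

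**Proof:** A point $\bar v\in S^*$ is found in polynomial time by convex quadratic programming [14]. Linear programming over (2) then gives the affine hull of $S^*$, and a relative interior point of any face specified by equations.

By Corollary 1 and Lemma 3, the value of MINTOLL is the least of the values of linear programs over the $P_\Phi$. From an optimal pair $(v,\beta)$, the toll $\beta_\varepsilon$ of Corollary 1 gives the required approximation.

Suppose that $p$ known inequalities define $S^*$ within its affine hull. Every nonempty face is obtained by making at most $\Delta$ of them tight, so $(p+1)^\Delta$ linear programs suffice. By (2), $S^*$ is the intersection of $V$ with that affine hull.

In case 1, linear programming finds the at most two endpoints of $S^*$, so $p\le2$. In case 2, $V=\{v\ge0\mid\hat Av=b\}$, and the $k$ sign constraints on the variable arcs suffice.

In case 3, a point $v$ of the affine hull belongs to $V$ exactly when $\hat Ax=b(1)$ has a solution with $0\le x\le v$. By Gale's theorem [9], this holds exactly when $v\ge0$ and
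$$\sum_{a\text{ enters }Y}v_a\ \ge\ \sum_{i\in Y}b_i(1)\qquad\forall\, Y\subseteq\mathcal N.$$
Group the sets $Y$ by their intersection with the end nodes of the variable arcs. There are at most $4^k$ groups. Within a group the inequalities differ only by a constant, and one minimum cut computation finds the strongest. Thus $p\le k+4^k$, and $\Delta\le k$ gives the bound. □

The next theorem marks the limit of such algorithms. For an arc vector $\beta$ and a route $p$, let $\beta(p)=\sum_{a\in p}\beta_a$. Let $\mathcal H$ be the class of instances with

- a simple acyclic network and three O-D pairs;
- costs $s_a(v)=q_av_a+c_a$ with $q_a,c_a\ge0$, where $q_a>0$ on all but five arcs;
- $\dim S^*\le2$.

**Theorem 4.** *Let $B$ be a 0/1 matrix with $n\ge1$ columns, $n'$ nonzero entries and no zero row. Let $X=\{z\in\{0,1\}^n\mid Bz=\mathbf 1\}$, and let $H\ge0$ be an integer. In polynomial time one can construct an instance in $\mathcal H$ with $O(n+n')$ arcs, a route $p_*$, a positive integer $R$, and affine maps $z(\beta)\in\mathbb R^n$ and $\zeta(\beta)\in\mathbb R$ with the following properties.*

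1. *For every $\beta\in\mathcal T$, either $\zeta(\beta)>0$ and $z(\beta)/\zeta(\beta)\in X$, or $\zeta(\beta)=0$ and $z(\beta)=0$. In the second case, $\beta(p_*)\ge1$ and the revenue at every equilibrium is at least $H$.*
2. *For every $z\in X$, some $\beta\in\mathcal T$ has $z(\beta)=z$, $\zeta(\beta)=1$, $\beta(p_*)=0$, and an equilibrium with revenue at most $R$.*

*The network and $R$ do not depend on $H$.*

The proof is in the appendix.

A *semidefinite lift of size $q$* expresses a set as a linear image of an affine section of the cone of $q\times q$ positive semidefinite matrices. Lee, Raghavendra and Steurer [15, Theorem 1.1] proved that every such lift of the correlation polytope $\operatorname{conv}\{yy^T\mid y\in\{0,1\}^\nu\}$ has size $2^{\Omega(\nu^{2/13})}$.

**Corollary 2.** *The following hold within $\mathcal H$.*

1. *It is NP-complete to decide whether some valid toll leaves a given route free.*
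2. *For every fixed positive integer $\gamma$, it is NP-hard to approximate the least revenue within a factor $2^{|\mathcal A|^\gamma}$.*
3. *There is an infinite family for which writing $\mathcal T$ as a union of convex sets requires $2^{\Omega(|\mathcal A|)}$ sets.*
4. *There is an infinite family for which every semidefinite lift of a convex set lying between $\mathcal T$ and its closed convex hull has size $2^{\Omega(|\mathcal A|^{1/13})}$.*

**Proof:** Deciding whether $X\ne\emptyset$ is the NP-complete exact cover problem [13]. With Theorem 2, this gives part 1. For part 2, take $H=2^{|\mathcal A|^\gamma}R+1$.

For part 3, let $B$ have no rows, so that $X=\{0,1\}^n$. Take the $2^n$ tolls from property 2. The midpoint of any two of them has $\zeta=1$ and a fractional $z$, so it is not valid.

For part 4, use columns $z_i^a$ and $z_{ij}^{aa'}$, where $i,j\in\{1,\dots,\nu\}$, $i<j$ and $a,a'\in\{0,1\}$. The rows are
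$$z_i^0+z_i^1=1,\qquad z_{ij}^{a0}+z_{ij}^{a1}+z_i^{1-a}=1,\qquad z_{ij}^{0a}+z_{ij}^{1a}+z_j^{1-a}=1.$$
In the binary solutions, the $z_i^1$ are arbitrary and $z_{ij}^{aa'}=z_i^az_j^{a'}$. So $\operatorname{conv}X$ maps linearly onto the correlation polytope, and $|\mathcal A|=O(\nu^2)$.

The map $(z,\zeta)$ sends $\mathcal T$, and hence its closed convex hull, into the polyhedral cone generated by $X\times\{1\}$. For any convex set as in part 4, the section $\zeta=1$ is therefore mapped by $z$ onto $\operatorname{conv}X$. Taking an affine section and an affine image increases the size of a lift by at most one, so the cited bound applies. □

Parts 3 and 4 use no complexity assumption. Combining the positive and negative results gives an exact threshold.

**Corollary 3.** *Fix integers $\kappa_0\ge1$ and $k_0\ge0$. Consider MINTOLL for affine monotonic maps satisfying (N), on simple networks with at most $\kappa_0$ commodities and at most $k_0$ variable arcs. It is solvable in polynomial time if $\kappa_0\le2$ or $k_0\le4$, and is NP-hard otherwise.*

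**Proof:** A difference of two system optima is a signed circulation on the variable arcs. A simple graph with at most four edges has a cycle space of dimension at most one, so $k\le4$ implies $\Delta\le1$. Apply Theorem 3 and Corollary 2. □

## 4 Numerical Examples

### 4.1 An Asymmetric Map

Take three parallel arcs, unit demand, and
$$s(v)=(1,\ 2+v_3,\ 2-v_2+v_3)^T.$$
Here $M=\operatorname{diag}(0,0,2)$, and $f=1+v_2+v_3+v_3^2$ on $V$. The only optimum is $\bar v=(1,0,0)^T$. With $r_j=1+\beta_j-\beta_1$, we have $W(\bar v)=\{\beta\ge0\mid r_2,r_3\ge0\}$.

The cone $L(\bar v)$ is generated by $(-1,1,0)^T$. Condition (1) asks for $e_2,e_3\ge0$ with $r_2e_2+r_3e_3=0$ and $r_2+e_3>0$. Hence
$$\mathcal T=\{\beta\in W(\bar v)\mid r_2>0\text{ or }r_3=0\}.$$
The toll $(1,0,0)^T$ is valid, but its certificate needs $e\ne0$. The toll $(1,0,1)^T$ is invalid, although it differs only by a charge on an arc that the optimum does not use.

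### 4.2 A Map That Is Not Tame

Take two parallel arcs, unit demand, and $s_1(v)=s_2(v)=1+(v_1-v_2)^2$. On $V$, this map is monotonic and $f$ is strictly convex. The optimum $(1/2,1/2)^T$ is an equilibrium exactly when $\beta_1=\beta_2$, and then every feasible flow is an equilibrium. So $\mathcal T=\emptyset$. Tameness in Corollary 1 therefore cannot be replaced by monotonicity on $V$.

## 5 Concluding Remarks

For tame maps, one conic condition at a single optimal equilibrium decides validity. Under (N), an arbitrarily small change of the tolls removes all equilibria that are not optimal. The computational difficulty of MINTOLL lies in choosing among the system optima, and it is present already when they form a polygon.

Two questions are not settled here. One is the complexity of MINTOLL with two commodities, fixed $\Delta\ge2$ and unboundedly many variable arcs. The other is whether revenue minimization in $\mathcal H$ remains hard for polynomially bounded data. The construction below uses numbers of polynomial length but exponential magnitude.

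## Appendix: Proof of Theorem 4

The network will be acyclic, so both formulations give the same $V$. We use route flows $x$. Thus $Z$ is the arc-route incidence matrix, and $Ax$ lists the totals of the three commodities.

### A.1 A List of Affine Forms

Take variables $y_0,\dots,y_n$, a vector $w$ indexed by the rows of $B$, and $w'\in\mathbb R^n$. Put $t_0=y_0$ and $t_j=y_j-6y_{j-1}$, so that $y_j=\sum_{l\le j}6^{j-l}t_l$. The *forms* are $t_j$ and $1-t_j$ for $0\le j\le n$, the form $\chi=-\mathbf 1^Tw-\mathbf 1^Tw'$, and, for $1\le j\le n$,
$$\begin{aligned}
\sigma_j^1&=3t_{j-1}-t_j, & \theta_j^1&=\sigma_j^1+(B^Tw)_j+w_j',\\
\sigma_j^0&=3-3t_{j-1}-t_j, & \theta_j^0&=\sigma_j^0+w_j'.
\end{aligned}$$
Each form $\phi$ has bounded integer coefficients and constant term $\phi(0)\in\{0,1,3\}$. Also,
$$\sigma_j^0+\sigma_j^1=3-2t_j\in[1,3]\quad\text{when }0\le t_j\le1. \tag{3}$$

### A.2 The Network

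For each form $\phi$, introduce a new variable $\eta_\phi$. Write $\phi-\phi(0)-\eta_\phi$ as a sum of signed variables, repeating each variable as often as its coefficient requires. Write the same sum a second time with all signs reversed. Add three more sums,
$$G_1=(+y_0),\qquad G_2=(-y_n),\qquad G_0=(-y_0)+(+y_n).$$
Each occurrence of a signed variable is a *term*. There are $O(n+n')$ terms. The sums are the *blocks of type 3*.

Every variable occurs equally often with each sign. Arrange its terms in a cycle with alternating signs. The pairs formed by a positive term and its successor are the *blocks of type 1*. The pairs formed by a positive term and its predecessor are the *blocks of type 2*. Each term lies in one block of each type, and blocks of different types count as distinct.

The nodes are the terms, the blocks, the origins $o_1,o_2,o_3$ and the destinations $d_1,d_2,d_3$. Commodity $i$ travels from $o_i$ to $d_i$, with indices read modulo 3. Arcs lead

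- from each origin to each term;
- from each term to its three blocks;
- from each block of type $i$ to $d_i$ and $d_{i+1}$, except that $(G_1,d_3)$ and $(G_2,d_3)$ are replaced by $(G_1,G_0)$ and $(G_2,G_0)$.

This network is simple and acyclic. The five arcs
$$(G_1,G_0),\quad(G_2,G_0),\quad(G_1,d_1),\quad(G_2,d_1),\quad(G_0,d_1) \tag{4}$$
will have constant cost. All other arcs are called *congested*.

Through a term $u$ and its block of type $i$ pass two basic routes. The route $p(u,i,+)$ belongs to commodity $i$. The route $p(u,i,-)$ belongs to commodity $i+1$ and goes directly from the block to $d_{i+1}$. The only other routes are two *detours* of commodity 1, which end with $G_l\to G_0\to d_1$ for $l=1,2$.

Given $(y,w,w')$ and $\alpha\in\mathbb R^2$, set $\eta_\phi=\phi(y,w,w')-\phi(0)$, and let $\tau_u$ be the resulting value of the term $u$. Define a route vector $\xi(y,w,w',\alpha)$ as follows. Put $\pm\tau_u$ on $p(u,i,\pm)$. Then, for the single term $u$ of $G_l$, move the amount $\alpha_l$ from $p(u,3,-)$ to detour $l$, for $l=1,2$.

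**Lemma 4.** *The real route vectors with zero load on every congested arc are exactly the vectors $\xi(y,w,w',\alpha)$. They satisfy $A\xi=0$. Their loads on the arcs (4) are $\lambda_1,\lambda_2,-\lambda_1,-\lambda_2,\lambda_1+\lambda_2$, where*
$$\lambda_1=y_0+\alpha_1,\qquad \lambda_2=\alpha_2-y_n.$$

**Proof:** Let a vector have zero congested loads. Denote its entry on $p(u,i,\pm)$ by $\xi_{u,i}^\pm$, counting a detour through $u$ as part of $\xi^-_{u,3}$. The arcs leaving $u$ give $\xi_{u,i}^++\xi_{u,i}^-=0$. The arcs entering $u$ give $\xi_{u,i}^++\xi_{u,i-1}^-=0$. Hence $\xi_{u,i}^\pm=\pm\tau_u$ for a single number $\tau_u$.

The arcs leaving a block other than $G_0,G_1,G_2$ force the $\tau_u$ in that block to sum to zero. For types 1 and 2, this says that the $\tau_u$ are the values of the terms under one assignment to the variables. For type 3, it says that $\eta_\phi=\phi-\phi(0)$.

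Conversely, these conditions give zero load on all the arcs just considered. The remaining congested arc $(G_0,d_3)$ has load $y_0-y_n-y_0+y_n=0$. All arcs leaving the origins are congested, so $A\xi=0$. The loads on (4) follow by adding the routes through each arc. □

### A.3 Demands and Costs

The variable $\eta_\phi$ has just two terms, $+\eta_\phi$ and $-\eta_\phi$. Define the routes
$$p_\phi=p(+\eta_\phi,1,+),\qquad p_*=p(-\eta_\chi,1,+),$$
all of commodity 1. Routes other than the $p_\phi$ and the detours are called *ordinary*. Put
$$N=6^{n+1},\qquad \Lambda=(|\mathcal A|+3)!\,N.$$

Let $x^0$ equal $\phi(0)$ on $p_\phi$, zero on the detours, $N+H$ on $p_*$, and $N$ on every other ordinary route. The demands are $b=Ax^0$. Every arc lies on an ordinary route, so $v^0=Zx^0$ is positive. In $x^0+\xi(y,w,w',\alpha)$, the route $p_\phi$ carries exactly $\phi(y,w,w')$.

Let $\mathcal A_0$ consist of the arcs of $p_\chi$ and $p_*$. These two routes have three arcs each and share only the last. Define an arc vector $m$ by

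- $m_a=0$ on the arcs (4);
- $m_a=1$ on the middle arc of $p_\chi$, and $m_a=2$ on the rest of $\mathcal A_0$;
- $m_a=\Lambda$ on all remaining arcs.

Then $m(p_\chi)=5$ and $m(p_*)=6$.

Assign level 0 to the origins, 1 to the terms, 2 to the blocks other than $G_0$, 3 to $G_0$, and 4 to the destinations. Let $g_a$ be $2\Lambda$ times the increase in level along $a$. The costs are
$$s_a(v)=\frac{m_a}{v_a^0}\,v_a+g_a-2m_a.$$
All coefficients are nonnegative, and the slope is positive on every congested arc. Every route has $g(p)=8\Lambda$, so $g^Tv$ is constant on $V$. Therefore, on $V$,
$$f(v)=\sum_a\frac{m_a}{v_a^0}(v_a-v_a^0)^2+\text{constant}.$$
Thus $S^*$ consists of the feasible flows that agree with $v^0$ on the congested arcs, and $s=g-m$ on $S^*$. By Lemma 4, $\dim S^*\le2$, so the instance belongs to $\mathcal H$.

Finally, define
$$\begin{aligned}
z_j(\beta)&=(\beta-m)(p_{\theta_j^1})-(\beta-m)(p_*),\\
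\zeta(\beta)&=(\beta-m)(p_\chi)-(\beta-m)(p_*)=1+\beta(p_\chi)-\beta(p_*).
\end{aligned}$$
Let $R$ be $16N\Lambda$ times the number of routes. All these data are computable in polynomial time.

### A.4 Proof of Property 1

Let $\beta\in\mathcal T$ and $v\in U^*_\beta$. Since $v\in S^*$, Lemma 4 gives $v=Zx$ with $x=x^0+\xi(y,w,w',\alpha)\ge0$. All forms are nonnegative at $(y,w,w')$.

Replace $w$ and $w'$ by zero. By Lemma 4, this changes neither $v$ nor the demands. By (3), all forms now take values in $[0,3]$, so $|\eta_\phi|\le3$. Each ordinary route through a term of $w$, $w'$ or some $\eta_\phi$ now carries at least $N-3>0$. The other ordinary routes and the detours are unchanged. So the new $x$ is again a feasible decomposition of $v$. In it, $p_*$ carries $N+H$.

Let $r=Z^T(s(v)+\beta)-A^T\rho\ge0$ be given by Lemma 1, so that $r^Tx=0$. Then $r$ vanishes on $p_*$. Its entries on $p_{\theta_j^1}$ and $p_\chi$ are therefore $z_j=z_j(\beta)$ and $\zeta=\zeta(\beta)$. Let $z_j'$ be its entry on $p_{\theta_j^0}$.

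For arbitrary $w,w'$, the vector $\xi=\xi(0,w,w',0)$ has $Z\xi=0$ and $A\xi=0$, so $r^T\xi=0$. The ordinary routes in its support have positive flow in $x$, so $r$ vanishes on them. Hence
$$z^T(B^Tw+w')+(z')^Tw'-\zeta(\mathbf 1^Tw+\mathbf 1^Tw')=0\qquad\forall w,w'.$$
This gives $Bz=\zeta\mathbf 1$ and $z+z'=\zeta\mathbf 1$.

By (3), at least one of $p_{\theta_j^0}$ and $p_{\theta_j^1}$ has positive flow in $x$. So $z_jz_j'=0$, and $z_j\in\{0,\zeta\}$. If $\zeta>0$, then $z/\zeta\in X$. If $\zeta=0$, then $z=0$ and $\beta(p_*)=1+\beta(p_\chi)\ge1$. In that case the users of $p_*$ alone pay at least $H$.

### A.5 Proof of Property 2

Let $z\in X$. Put $t_n=0$ and, working backwards, put $t_{j-1}=t_j/3$ if $z_j=1$ and $t_{j-1}=1-t_j/3$ if $z_j=0$. Then every $t_j$ lies in $[0,1]$, and $\sigma_j^{z_j}=0$. The corresponding $y_j$ lie in $[0,N]$. With $w=w'=0$, all forms lie in $[0,3]$ by (3). Thus $x=x^0+\xi(y,0,0,0)$ is nonnegative, and $v=Zx\in S^*$.

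Define integers
$$\mu_n=1,\qquad \mu_{j-1}=6^{n-j+1}+3(2z_j-1)\mu_j.$$
Backward induction gives $1\le\mu_j\le2\cdot6^{n-j}-1$. Let $r$ be the route vector with entries

- $1$ on $p_\chi$, and $1$ on $p_\phi$ for each $\phi=\theta_j^{z_j}$;
- $\mu_j-1$ on $p_\phi$ for each $\phi=\sigma_j^{z_j}$;
- $\mu_0$ on detour 1, and $1$ on detour 2;
- $0$ elsewhere.

Then $r\ge0$ and $r^Tx=0$.

Now evaluate $r^T\xi$ for arbitrary arguments $(y,w,w',\alpha)$. The terms in $w'$ cancel, and those in $w$ cancel because $Bz=\mathbf 1$. By the recursion for $\mu_j$, what remains is
$$\begin{aligned}
r^T\xi&=\sum_{j=1}^n\mu_j\big(3(2z_j-1)t_{j-1}-t_j\big)+\mu_0\alpha_1+\alpha_2\\
&=\mu_0t_0-\sum_{j=0}^n6^{n-j}t_j+\mu_0\alpha_1+\alpha_2\\
&=\mu_0\lambda_1+\lambda_2.
\end{aligned}$$
By Lemma 4, $r$ is orthogonal to $\ker Z$. So $r=Z^T\delta$ for some arc vector $\delta$.

We next adjust $\delta$ by node potentials, which change all route sums of a commodity by the same amount. The routes $p_\chi$ and $p_*$ form the only undirected cycle in $\mathcal A_0$, and
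$$(\delta+m)(p_\chi)=6=(\delta+m)(p_*).$$
Suitable potentials therefore make $\delta=-m$ on $\mathcal A_0$. Then add the potentials $-T,-2T,-2T$ at $G_0,G_1,G_2$, with $T$ large. This makes $\delta\ge0$ on the arcs (4) and leaves $\mathcal A_0$ unchanged. Hence the system
$$Z^T\delta-A^T\rho=r,\qquad \delta=-m\text{ on }\mathcal A_0,\qquad \delta\ge0\text{ on the arcs (4)}$$
is feasible.

This system has $|\mathcal A|+3$ unknowns, coefficients in $\{0,\pm1\}$, and integer right-hand sides of absolute value at most $N$. Cramer's rule, applied to the equations of a minimal face, gives a solution with all $|\delta_a|\le\Lambda$.

Set $\beta=m+\delta$ for this solution. Then $0\le\beta_a\le2\Lambda$ on all arcs, and $\beta=0$ on $\mathcal A_0$. Moreover,
$$Z^T(s(v)+\beta)=8\Lambda\mathbf 1+A^T\rho+r,$$
so $v\in U^*_\beta$ by Lemma 1. By Lemma 2, any other equilibrium is joined to $v$ by a flat segment. It therefore agrees with $v$ on the congested arcs and belongs to $S^*$. Thus $\beta$ is valid.

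The entries of $r$ give $z(\beta)=z$ and $\zeta(\beta)=1$. The route $p_*$ is free. Every other route carries at most $2N$ and has toll at most $8\Lambda$, so $\beta^Tv\le R$. □
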